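# Spurious Parametric Resonance in Structure-Preserving Interpolation of Bilinear Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask for which parameters a structure-preserving interpolant of a parametric bilinear mechanical system is stable under all inputs of amplitude at most one. The mass, damping and stiffness matrices are symmetric positive definite, and the parameters scale symmetric bilinear stiffness terms. At damping ratio $\zeta\le1/\sqrt2$, one-sided projection retains at least the fraction $2\zeta\sqrt{1-\zeta^2}$ of the stability region. This constant is optimal if the number of inputs is unrestricted. For a single-input mass-spring chain, every one- or two-sided projection of order $r$ that has an invertible mass matrix and interpolates at a fixed point of the open right half-plane retains only a fraction $O(\zeta r)$. The proof rests on a dimension-free trace inequality. For semidefinite bilinear terms of total rank $\rho$ and a bounded ratio of natural frequencies, we give interpolation points that add $O(\rho L)$ to the order and guarantee a fraction of order $\min\{1,\zeta L\}$. Among one-sided projections, this is optimal up to constants.

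## 1 Introduction

An input that changes the stiffness of a structure enters the equations of motion bilinearly. With one parameter for the strength of each coupling, this gives

$$M\ddot x+D\dot x+Kx=\sum_{j=1}^m\mu_jN_jx\,u_j+Bu,\qquad y=Cx. \tag{1}$$

Throughout, $M,D,K\in\mathbb R^{n\times n}$ are symmetric positive definite, the $N_j\in\mathbb R^{n\times n}$ are symmetric, and $\mu\in\mathbb R^m$. Given full-rank bases $V,W\in\mathbb R^{n\times r}$, projection yields a model of the same form with

$$\widehat X=W^{\mathsf T}XV\quad(X=M,D,K,N_j),\qquad \widehat B=W^{\mathsf T}B,\qquad \widehat C=CV. \tag{2}$$

We always assume that $\widehat M$ is invertible.

Benner, Gugercin and Werner [4] showed how to choose the bases so that the subsystem transfer functions and their parameter sensitivities are interpolated. Their work builds on [2, 3, 17]; see [5, 10] for later developments. In their mechanical example, the parameters enter as in (1), and the one-sided choice $W=V$ is made to keep the matrices definite. That choice guarantees stability at $\mu=0$. For $\mu\ne0$, however, an oscillating input can pump energy into the structure. This is parametric resonance [20]. Can the reduced model resonate at parameters for which the original cannot, and what order is needed to prevent it?

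The stability of projected linear systems is studied in [1, 9], and mean-square stability of Gramian-based Galerkin projections in [16]. Closest to our question is [7], where the linear part of a Lur'e system is reduced so that a sufficient small-gain condition survives. We compare the true stability regions, which requires necessary conditions as well. We are not aware of earlier sharp bounds of this kind. Let $\zeta$ be the damping ratio and $\kappa$ the squared ratio of the extreme natural frequencies. Our results are the following.

- One-sided projection retains the fraction $2\zeta\sqrt{1-\zeta^2}$ of the stability region if $\zeta\le1/\sqrt2$, and all of it otherwise. No larger constant holds for all $m$ (Theorem 1).
- For a single-input chain, no choice of $V$ and $W$ that interpolates at a fixed point of the open right half-plane retains more than $O(\zeta r)$ (Theorem 4). Retaining a fixed fraction thus takes an order at least proportional to $1/\zeta$.
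- For semidefinite $N_j$ and bounded $\kappa$, explicit additional interpolation points attain the optimal trade-off between order and stability for one-sided projection, up to constants (Theorem 5). For Rayleigh damping, a second construction removes the dependence on the ranks of the $N_j$, at the cost of a logarithmic term (Theorem 6).

The mechanism is simple. Energy injected into a long chain travels away and is dissipated before it returns, an effect known as apparent damping [19]. A small projected model inherits the weak material damping but has too few modes to carry the energy away.

Two necessary conditions for stability turn this picture into proofs. Theorem 3 bounds the impulse response of a stable rank-one loop of relative degree at least two by the trace of its state matrix. Theorem 2 shows that, for semidefinite $N_j$, the circle criterion is exact up to the factor $16\kappa$, regardless of order, rank and damping. Megretski [13] asked whether that criterion is exact up to a constant for general systems, and a matrix version of his question has a negative answer [14, 18].

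Section 2 collects definitions and basic estimates. Section 3 quantifies the loss of stability, and Section 4 shows how to recover from it. Two worked examples are given in Section 5, and Section 6 concludes the paper.

## 2 Mathematical preliminaries

Let $\mathcal K(s)=s^2M+sD+K$, which is invertible for $\operatorname{Re}s\ge0$, and let $\mathcal N(\mu)=[\mu_1N_1,\dots,\mu_mN_m]$. The subsystem transfer functions of (1) are $G_k(s_1,\dots,s_k,\mu)=CV_k$, where

$$V_1=\mathcal K(s_1)^{-1}B,\qquad V_l=\mathcal K(s_l)^{-1}\mathcal N(\mu)(I_m\otimes V_{l-1}).$$

Spans are taken over $\mathbb C$. Suppose that $\widehat{\mathcal K}$ is invertible at the chosen points. By [4, Theorem 1], the functions $G_1,\dots,G_k$ are interpolated if $\operatorname{span}(V)$ contains the columns of $V_1,\dots,V_k$. By [4, Theorem 3], so is $\nabla G_k$ if $\operatorname{span}(W)$ contains the corresponding left vectors. For one-sided projection and points in the closed right half-plane, these conditions survive every enlargement of the basis.

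An input is *admissible* if it is measurable and $|u_j(t)|\le1$. The difference of two solutions of (1) with the same input satisfies

$$M\ddot x+D\dot x+Kx=\sum_{j=1}^m\mu_ju_j(t)N_jx. \tag{3}$$

The *stability region* $\mathbb S$ consists of all $\mu$ for which (3) is exponentially stable, uniformly over admissible inputs. If $\mu\in\mathbb S$ and $|\mu_j'|\le|\mu_j|$ for all $j$, then $\mu'\in\mathbb S$. With $\widehat{\mathbb S}$ the stability region of the reduced model, the *retained fraction* is

$$\phi=\sup\{\theta\in[0,1]:\ \theta\,\mathbb S\subseteq\widehat{\mathbb S}\},\qquad \sup\emptyset=0.$$

For $x\in\mathbb C^n$, write $m_x=x^{\mathsf H}Mx$, $d_x=x^{\mathsf H}Dx$ and $k_x=x^{\mathsf H}Kx$. Let $\omega_-^2$ and $\omega_+^2$ be the minimum and maximum of $k_x/m_x$, and put

$$\kappa=\frac{\omega_+^2}{\omega_-^2},\qquad \zeta=\min_{x\ne0}\frac{d_x}{2\sqrt{m_xk_x}},\qquad \chi(\zeta)=\begin{cases}2\zeta\sqrt{1-\zeta^2},&\zeta\le1/\sqrt2,\\ 1,&\zeta\ge1/\sqrt2.\end{cases}$$

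The quotient defining the *damping ratio* $\zeta$ is the one in Duffin's overdamping condition [8]. For Rayleigh damping $D=\alpha M+\beta K$, the ratio $\zeta$ is the minimum of $(\alpha/\omega+\beta\omega)/2$ over $[\omega_-,\omega_+]$. One-sided projection can neither decrease $\zeta$ nor enlarge $[\omega_-,\omega_+]$.

Norms are Euclidean or spectral, and $\|H\|_\infty=\sup_\omega\|H(\mathrm i\omega)\|$. We use the following form of the *circle criterion*; see, e.g., [12]. If $F$ is real and $\theta\|F^{\mathsf T}\mathcal K^{-1}F\|_\infty<1$, then

$$M\ddot x+D\dot x+Kx=F\Delta(t)F^{\mathsf T}x$$

is exponentially stable, uniformly over measurable $\Delta$ with $\|\Delta(t)\|\le\theta$.

**Lemma 1.** Let $R(\omega)=\|K^{1/2}\mathcal K(\mathrm i\omega)^{-1}K^{1/2}\|$ for $\omega\ge0$.

(a) If $\mu\in\mathbb S$, then $\max_{u\in[-1,1]^m}\|K^{-1/2}(\sum_j\mu_ju_jN_j)K^{-1/2}\|<1$.

(b) $R(\omega)\le1/\chi(\zeta)$ for all $\omega$.

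(c) $R(\omega)\le2$ for $\omega\le\omega_-/\sqrt2$, and $R(\omega)\le2\omega_+^2/\omega^2$ for $\omega\ge\sqrt2\,\omega_+$.

*Proof.* If the matrix in (a) has an eigenvalue $\lambda$ with $|\lambda|\ge1$, then (3) with the constant input $u/\lambda$ has a nonzero constant solution. This proves (a).

An estimate $|x^{\mathsf H}\mathcal K(\mathrm i\omega)x|\ge ak_x$ for all $x$ implies $R(\omega)\le1/a$. With $t=\omega^2m_x/k_x$, we have

$$|x^{\mathsf H}\mathcal K(\mathrm i\omega)x|^2\ge k_x^2\big((1-t)^2+4\zeta^2t\big).$$

The minimum of the bracket over $t\ge0$ is $\chi(\zeta)^2$, which gives (b). In the two cases of (c), we have $1-t\ge1/2$ and $t-1\ge\omega^2/(2\omega_+^2)$, respectively. ∎

## 3 Loss of stability under projection

We begin with what definiteness alone guarantees.

**Theorem 1 (Worst case of one-sided projection).**

(a) Every one-sided projection of (1) satisfies $\chi(\zeta)\,\mathbb S\subseteq\widehat{\mathbb S}$.

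(b) Let $0<\zeta<1/\sqrt2$ and $m\ge2$. There are a system (1) with $n=4$ and damping ratio $\zeta$, and a one-sided projection with $r=2$ that interpolates $G_k(0,\dots,0,\mu)$ for all $k$ and $\mu$, such that

$$\phi\le\frac{\chi(\zeta)}{\cos(\pi/(2m))}.$$

*Proof.* Let $\mu\in\mathbb S$, and let $\theta<1$ be the maximum in Lemma 1(a). Then $-\theta\widehat K\preceq\sum_j\mu_ju_j\widehat N_j\preceq\theta\widehat K$ for $u\in[-1,1]^m$. Part (a) follows from Lemma 1(b) for the reduced model and the circle criterion with $F=\widehat K^{1/2}$.

For (b), let $a=2/\zeta$ and $M_0=\operatorname{diag}(a^2,a^{-2})$. Choose a unit vector $f\in\mathbb R^2$ with $f^{\mathsf T}M_0f=1$, and set

$$M=M_0\otimes I_2,\qquad K=I_4,\qquad D=\zeta(M+K),\qquad F=f\otimes I_2,$$

$$N_j=F\,\Sigma(\pi j/m)F^{\mathsf T},\qquad \Sigma(\varphi)=\begin{bmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{bmatrix}.$$

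The damping ratio is $\zeta$, attained on $\operatorname{span}(F)$. Let the columns of $B$ span this space, and take $V=W=F$. At zero frequencies, the columns of all $V_l$ lie in $\operatorname{span}(F)$, which gives the interpolation property.

On the plane of traceless symmetric $2\times2$ matrices, the spectral norm is Euclidean. In this plane, the sums $\sum_ju_j\Sigma(\pi j/m)$ with $|u_j|\le1$ fill a regular $2m$-gon. Let $R_0$ be its circumradius, so that its inradius is $R_1=R_0\cos(\pi/(2m))$.

The matrix $\mathcal K$ is diagonal, and each entry describes an oscillator with unit stiffness and damping ratio $\zeta(a+1/a)/2\ge1$. Hence $\|\mathcal K^{-1}\|_\infty\le1$, and $(\theta,\dots,\theta)\in\mathbb S$ for $0\le\theta<1/R_0$.

The left-hand side of the reduced equation is $\ddot x+2\zeta\dot x+x$. For $x(t)=(\cos\omega t,\sin\omega t)^{\mathsf T}$ with $\omega^2=1-2\zeta^2$, it equals $\chi(\zeta)\Sigma(2\omega t+\varphi_0)x(t)$, where $\varphi_0=\arg(1-\omega^2+2\mathrm i\zeta\omega)$. If all $\mu_j=\chi(\zeta)/R_1$, an admissible input produces this right-hand side. That parameter is therefore not in $\widehat{\mathbb S}$, and $\phi\le\chi(\zeta)R_0/R_1$. ∎

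For finer results, we need to locate $\mathbb S$ more precisely. Suppose that each $N_j$ is semidefinite, as it is when $u_j$ stiffens or softens a group of springs. Write $N_j=\pm F_jF_j^{\mathsf T}$ with real $F_j$ of full column rank, and define

$$F_\mu=\big[\sqrt{|\mu_1|}\,F_1,\dots,\sqrt{|\mu_m|}\,F_m\big],\qquad h(\mu)=\|F_\mu^{\mathsf T}\mathcal K^{-1}F_\mu\|_\infty .$$

Note that $h(\theta\mu)=|\theta|h(\mu)$. For a one-sided projection, $\widehat h$ is defined with $V^{\mathsf T}F_\mu$ and $\widehat{\mathcal K}$.

The next proof combines the classical Fourier ansatz for Mathieu's equation [20] with the Takagi factorization [11]. The latter states that a complex symmetric matrix equals $U\Lambda U^{\mathsf T}$, with $U$ unitary and $\Lambda$ the diagonal matrix of its singular values.

**Theorem 2 (Converse circle criterion).** If every $N_j$ is semidefinite, then

$$\{\mu:h(\mu)<1\}\subseteq\mathbb S\subseteq\{\mu:h(\mu)\le16\kappa\}.$$

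*Proof.* The first inclusion is the circle criterion. Let $\mu\in\mathbb S$, $F=F_\mu$ and $H=F^{\mathsf T}\mathcal K^{-1}F$. Choosing suitable signs for the inputs, we obtain $FF^{\mathsf T}\preceq K$ from Lemma 1(a). With the same signs, we see that

$$M\ddot x+D\dot x+Kx=2\varepsilon\cos(2\omega t)FF^{\mathsf T}x \tag{4}$$

has no nonzero periodic solution for $0\le\varepsilon\le1/2$. We claim that no $\omega>0$ satisfies

$$a:=\|H(\mathrm i\omega)\|\ge4\quad\text{and}\quad\|H(\mathrm il\omega)\|\le a/8\ \text{ for }l=3,5,\dots \tag{5}$$

Assume (5). Put $H_l=H(\mathrm il\omega)=H_l^{\mathsf T}$, and let $0\le\varepsilon\le2/a$. Consider the equations

$$w_l=\varepsilon H_l(w_{l-2}+w_{l+2}),\qquad w_{-l}=\overline{w_l},\qquad l=1,3,5,\dots \tag{6}$$

Since $\varepsilon\|H_l\|\le1/4$ for $l\ge3$, the equations with $l\ge3$ have a unique summable solution for each $w_1$. The Neumann series gives $w_3=Tw_1$ with

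$$T=\sum\varepsilon^kH_{l_1}\cdots H_{l_k}.$$

The sum runs over all finite paths in $\{3,5,\dots\}$ with steps $\pm2$ and $l_1=l_k=3$. Thus $T$ is continuous in $\varepsilon$, and $\|T\|\le\sum_{k\ge1}2^{k-1}4^{-k}=1/2$. Reversing the paths shows that $T=T^{\mathsf T}$.

With $X=\varepsilon H_1$, the remaining equation is $(I-XT)w_1=X\overline{w_1}$. Let $\mathcal J$ be the set of $\varepsilon\in[0,2/a]$ for which $Y=(I-XT)^{-1}X$ exists and $\|Y\|<1$. This set is relatively open and contains $0$. On $\mathcal J$, the identity $X=Y-XTY$ gives $\varepsilon a<1+\varepsilon a/2$, so $2/a\notin\mathcal J$.

Now take the smallest $\varepsilon$ outside $\mathcal J$. On $\mathcal J$, the matrix $(I-XT)^{-1}=I+YT$ has norm at most $3/2$. Hence $Y$ also exists at this $\varepsilon$, and $\|Y\|=1$. Moreover, $Y=X(I-TX)^{-1}=Y^{\mathsf T}$. The Takagi factorization provides $w_1\ne0$ with $Y\overline{w_1}=w_1$, so (6) has a nonzero summable solution. Then

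$$x(t)=\varepsilon\sum_{l\text{ odd}}\mathcal K(\mathrm il\omega)^{-1}F(w_{l-2}+w_{l+2})e^{\mathrm il\omega t}$$

is real and twice continuously differentiable, with $F^{\mathsf T}x=\sum_lw_le^{\mathrm il\omega t}\ne0$. It is a periodic solution of (4), and this contradiction proves the claim.

By Lemma 1(c), $\omega^2\|H(\mathrm i\omega)\|\le2\omega_+^2$ for $\omega\ge\sqrt2\,\omega_+$. If this function exceeded $8\omega_+^2$ anywhere, it would attain its maximum at some $0<\omega<\sqrt2\,\omega_+$. There, $a>4$ and $\|H(\mathrm il\omega)\|\le a/l^2$, so (5) would hold. Consequently, $\|H(\mathrm i\omega)\|\le8\omega_+^2/\omega^2\le16\kappa$ for $\omega\ge\omega_-/\sqrt2$. For smaller $\omega$, Lemma 1(c) gives the bound $2$. ∎

Two-sided projection destroys the symmetry used above and can move the poles anywhere. It does preserve the relation $D=2\gamma M$, however, and this fixes the sum of the poles. We therefore look for a necessary condition in terms of the trace alone.

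Let $\mathcal Q=-\mathcal Q$ be a convex body with volume $|\mathcal Q|$ and outer unit normal $\mathbf n$, which is defined almost everywhere on $\partial\mathcal Q$. For vectors $b,c$, put

$$\eta(c)=\frac1{|\mathcal Q|}\int_{\mathcal Q}|c^{\mathsf T}z|,\qquad \xi(b)=\frac1{|\mathcal Q|}\int_{\partial\mathcal Q}|\mathbf n^{\mathsf T}b|,\qquad \psi(b,c)=\frac1{|\mathcal Q|}\int_{\partial\mathcal Q}|\mathbf n^{\mathsf T}b|\,|c^{\mathsf T}z|.$$

We need a case of Berwald's inequality [6]: a nonnegative concave function $f$ on a convex body satisfies $\mathbb Ef^2\le2(\mathbb Ef)^2$, where $\mathbb E$ is the average over the body. Part (a) below is an integration by parts of Cramér–Rao type.

**Lemma 2.**

(a) $|c^{\mathsf T}b|\le2\xi(b)\eta(c)$ for all $b,c$.

(b) If $c^{\mathsf T}b=0$, then $\xi(b)\eta(c)\le2\psi(b,c)$.

*Proof.* We may assume $\|b\|=1$ and $c\ne0$. For (a), write $\eta=\eta(c)$, and let $g$ be the odd function with $g'(t)=\eta^{-1}\max\{0,1-|t|/(2\eta)\}$. Then $|g|\le1$, and the average of $g'(c^{\mathsf T}z)$ over $\mathcal Q$ is at least $1/(2\eta)$. The divergence theorem for the field $g(c^{\mathsf T}z)b$ yields $|c^{\mathsf T}b|/(2\eta)\le\xi(b)$.

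For (b), let $\mathcal P$ be the orthogonal projection of $\mathcal Q$ onto $b^\perp$, and let $\mathbb E$ be the average over $\mathcal P$. For $w\in\mathcal P$, let $\ell(w)$ be the length of the chord of $\mathcal Q$ over $w$. On this chord, $|c^{\mathsf T}z|$ has the constant value $f(w)=|c^{\mathsf T}w|$. Projecting the upper and lower boundaries of $\mathcal Q$ onto $\mathcal P$ gives

$$\xi(b)=\frac2{\mathbb E\ell},\qquad \psi(b,c)=\frac{2\,\mathbb Ef}{\mathbb E\ell},\qquad \eta(c)=\frac{\mathbb E(\ell f)}{\mathbb E\ell}.$$

Both $\ell$ and $f$ are even, so the averages may be taken over $\mathcal P\cap\{c^{\mathsf T}w\ge0\}$. On that body, both functions are concave. The Cauchy–Schwarz and Berwald inequalities give $\mathbb E(\ell f)\le2\,\mathbb E\ell\,\mathbb Ef$, which is (b). ∎

We apply the lemma to the invariant body known from converse Lyapunov theory [15].

**Theorem 3 (Trace inequality).** Let $A$ be a real square matrix with $\tau=-\operatorname{tr}A$, and let $b_j,c_j$ be real vectors with $c_j^{\mathsf T}b_j=0$. Suppose that the transition matrices $\Phi_u(t)$ of

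$$\dot z=\Big(A+\sum_{j=1}^mu_j(t)b_jc_j^{\mathsf T}\Big)z$$

are bounded uniformly over $t\ge0$ and admissible $u$. Then, in every dimension,

$$\sum_{j=1}^m|c_j^{\mathsf T}e^{At}b_j|\le4\tau e^{\tau t}\qquad\text{for all }t\ge0.$$

*Proof.* The set $\mathcal Q=\{z:\|\Phi_u(t)z\|\le1\text{ for all }t,u\}$ is a symmetric convex body. Since inputs can be concatenated, it is forward invariant under every admissible input. At almost every boundary point, we thus have $\mathbf n^{\mathsf T}(A+\sum_ju_jb_jc_j^{\mathsf T})z\le0$ for all $u\in[-1,1]^m$. Equivalently,

$$\sum_j|\mathbf n^{\mathsf T}b_j|\,|c_j^{\mathsf T}z|\le-\mathbf n^{\mathsf T}Az.$$

Integrating over $\partial\mathcal Q$ and using the divergence theorem gives $\sum_j\psi(b_j,c_j)\le\tau$.

Next, $e^{At}\mathcal Q\subseteq\mathcal Q$ and $\det e^{At}=e^{-\tau t}$. A change of variables yields

$$\eta(e^{A^{\mathsf T}t}c_j)=\frac{e^{\tau t}}{|\mathcal Q|}\int_{e^{At}\mathcal Q}|c_j^{\mathsf T}z|\le e^{\tau t}\eta(c_j).$$

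By the two parts of Lemma 2,

$$|c_j^{\mathsf T}e^{At}b_j|\le2e^{\tau t}\xi(b_j)\eta(c_j)\le4e^{\tau t}\psi(b_j,c_j).$$

Summation over $j$ completes the proof. ∎

Consider now a chain of masses that is forced, observed and modulated at one end:

$$M=I_n,\quad D=2\gamma I_n,\quad K=\operatorname{tridiag}(-1,3,-1),\quad N_1=e_1e_1^{\mathsf T},\quad B=C^{\mathsf T}=e_1, \tag{7}$$

with $0<\gamma\le1$ and $n\ge2/\gamma$. The spectrum of $K$ lies in $(1,5)$. Hence $\kappa<5$ and $\zeta=\gamma/\omega_+\in[\gamma/\sqrt5,\gamma]$. Every $\zeta\le1/\sqrt5$ occurs in this family.

**Theorem 4 (Spurious resonance at low orders).**

(a) Let $\operatorname{Re}\sigma>0$. The chain (7) has $[-\frac12,\frac12]\subseteq\mathbb S$. Every projection (2) with invertible $\widehat M$ and $\widehat G_1(\sigma)=G_1(\sigma)$ satisfies

$$\phi\le144\,\frac{(2+|\sigma|)^2}{\operatorname{Re}\sigma}\,\zeta r.$$

(b) Let $\operatorname{Re}\sigma\ge0$ and $\sigma^2\notin[-5,-1]$. Take $m$ uncoupled copies of (7), each with its own input, output and parameter. Every one-sided projection with $\operatorname{span}(V)\supseteq\operatorname{span}(\mathcal K(\sigma)^{-1}B)$ satisfies $\phi\le c_\sigma\zeta r/m$, where $c_\sigma$ depends only on $\sigma$.

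*Proof.* We first analyze one full chain. For $\operatorname{Re}s\ge0$, the number $3+s^2+2\gamma s$ is not in $[-2,2]$. It therefore equals $q+1/q$ for a unique $q=q(s)$ with $|q|<1$. This function is analytic and vanishes at infinity.

At $s=\mathrm i\omega$, we have $1/|q|-|q|\ge\gamma$. For $|\omega|\ge1/2$ this follows by taking imaginary parts, and otherwise from $|q|+1/|q|\ge11/4$. By the maximum principle, $|q|^{-2}\ge1+\gamma$ on the closed right half-plane, and so $|q|^{2n}\le1/(1+n\gamma)\le1/3$.

The entries of $x=\mathcal K(s)^{-1}e_1$ are $x_l=(q^l-q^{2n+2-l})/(1-q^{2n+2})$, and $G_1(s)=x_1$. It follows that

$$\tfrac12|q|\le|G_1(s)|\le2|q|,\qquad |x_l|\le3|q|^{l-1}|x_1|. \tag{8}$$

In particular, $\|G_1\|_\infty<2$. The circle criterion gives $[-\frac12,\frac12]^m\subseteq\mathbb S$ for any number $m$ of copies.

For (a), let $\mu\in\widehat{\mathbb S}$. Since $\widehat D=2\gamma\widehat M$, the reduced version of (3) has the form of Theorem 3 with

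$$A=\begin{bmatrix}0&I_r\\-\widehat M^{-1}\widehat K&-2\gamma I_r\end{bmatrix},\qquad b_1=\mu\begin{bmatrix}0\\ \widehat M^{-1}\widehat B\end{bmatrix},\qquad c_1=\begin{bmatrix}\widehat C^{\mathsf T}\\0\end{bmatrix},\qquad \tau=2\gamma r.$$

The Laplace transform of $c_1^{\mathsf T}e^{At}b_1$ is $\mu\widehat G_1$. Therefore,

$$|\mu|\,|\widehat G_1(\sigma)|\le\frac{8\gamma r}{\operatorname{Re}\sigma-2\gamma r}\qquad\text{if }2\gamma r<\operatorname{Re}\sigma. \tag{9}$$

We may assume $4\gamma r\le\operatorname{Re}\sigma$, since otherwise the asserted bound exceeds one. From $1/|q(\sigma)|\le1+|3+\sigma^2+2\gamma\sigma|\le(2+|\sigma|)^2$, together with (8) and (9), we obtain

$$|\mu|\le32(2+|\sigma|)^2\gamma r/\operatorname{Re}\sigma.$$

This applies to $\mu=\theta/2$ for all $0\le\theta<\phi$. Since $\gamma\le\sqrt5\,\zeta$ and $64\sqrt5<144$, Part (a) follows.

For (b), choose orthonormal columns $v_l$ of $V$ with $\widehat K=\operatorname{diag}(\omega_1^2,\dots,\omega_r^2)$. The span of $V$ contains the vector $x$ at $s=\sigma$ for each chain. By (8), each column $f$ of $B$ thus satisfies

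$$\|V^{\mathsf T}f\|^2\ge|x_1|^2/\|x\|^2\ge\delta:=(1-|q(\sigma)|^2)/9.$$

Hence $\|B^{\mathsf T}v_l\|^2\ge\delta m/r$ for some $l$. In the sum

$$\widehat G_1(\mathrm i\omega)=\sum_{k=1}^r\frac{B^{\mathsf T}v_kv_k^{\mathsf T}B}{\omega_k^2-\omega^2+2\mathrm i\gamma\omega},\qquad\omega>0,$$

all terms have negative semidefinite imaginary part. Taking $\omega=\omega_l$ and using $2\gamma\omega_l\le10\zeta$ gives $\|\widehat G_1\|_\infty\ge\delta m/(10\zeta r)$.

On the other hand, Theorem 2 for the reduced model gives $\frac12\phi\|\widehat G_1\|_\infty\le80$. Finally, $3+\sigma^2+2\gamma\sigma\notin[-2,2]$ for every $\gamma\in[0,1]$. By compactness, $\delta$ has a positive lower bound that depends only on $\sigma$. ∎

**Remark 1.** Part (b) covers the points $\pm10^{-4}\mathrm i$ and $\pm10^4\mathrm i$ used in [4]. Inequality (9) does not use interpolation, so it restricts every projection that is even roughly accurate at $\sigma$.

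**Remark 2.** The instability in Part (a) is visible at the output. If (9) fails, the reduced outputs from rest are not bounded uniformly over admissible inputs.

To see this, take a minimal realization $(A,b,c^{\mathsf T})$ of $\widehat G_1$. The system $\dot z=Az+b(1+\mu c^{\mathsf T}z)u$, $y=c^{\mathsf T}z$, has the same outputs from rest as the reduced model. If these are uniformly bounded, observability makes the reachable set bounded. Its span is $A$-invariant and contains $b$, so it is the whole space. For reachable $z$, the vector $\Phi_u(t)z$ is a difference of two reachable states. Hence the $\Phi_u(t)$ are uniformly bounded. Since $\widehat G_1$ is a strictly proper rational function of $s^2+2\gamma s$ of degree at most $r$, we have $c^{\mathsf T}b=0$ and $\tau\le2\gamma r$. Theorem 3 then gives (9).

## 4 Recovering the stability region

In this section, the $N_j$ are semidefinite and $W=V$. We assume $\zeta\le1$, since nothing is lost otherwise. Starting from any real basis $V_0$ with $r_0$ columns, for instance one from [4], we enlarge it independently of $\mu$.

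As in the reduction of Lur'e systems [7], we treat the columns of $[F_1,\dots,F_m]$ as additional inputs. Their number is $\rho=\sum_j\operatorname{rank}N_j$. The new interpolation points lie on a ray next to the imaginary axis.

**Theorem 5 (Stabilizing interpolation points).** Let every $N_j$ be semidefinite, $\zeta\le1$ and $W=V$. For an integer $L\ge1$, put $J=\lceil L\ln(2\sqrt\kappa)\rceil$ and

$$\sigma_l=\frac{\mathrm i\,\omega_-}{\sqrt2}\,e^{(l-\mathrm i)/L},\qquad l=0,\dots,J-1.$$

If $\operatorname{span}(V)$ contains the columns of all $\mathcal K(\sigma_l)^{-1}F_j$, then

$$\widehat h(\mu)\le\Big(2+\frac{288}{\zeta L}\Big)h(\mu)\quad\text{for all }\mu,\qquad\text{and}\qquad \phi\ge\frac{\min\{1,\zeta L\}}{4640\,\kappa}.$$

Such a basis is obtained by adding at most $2\rho J$ real columns to any $V_0$.

*Proof.* Fix $\mu$. Write $F=F_\mu$, $h=h(\mu)$, $H=F^{\mathsf T}\mathcal K^{-1}F$ and $\widehat H=F^{\mathsf T}V\widehat{\mathcal K}^{-1}V^{\mathsf T}F$. By the maximum principle, $\|H(s)\|\le h$ for $\operatorname{Re}s\ge0$. Lemma 1(c) and $V\widehat K^{-1}V^{\mathsf T}\preceq K^{-1}$ give

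$$\|\widehat H(\mathrm i\omega)\|\le2\|\widehat H(0)\|\le2h\qquad\text{for }0\le\omega\notin[\omega_-/\sqrt2,\sqrt2\,\omega_+]. \tag{10}$$

Let $\omega$ lie in this interval, and put $\delta=1/L$ and $a=\|\widehat H(\mathrm i\omega)\|$. Choose $\sigma=\sigma_l$ with $|\sigma|\le\omega\le e^\delta|\sigma|$. Then $|\sigma-\mathrm i\omega|\le2\delta\omega$. For unit vectors $v,w$, set

$$x=V\widehat{\mathcal K}(\mathrm i\omega)^{-1}V^{\mathsf T}Fv,\qquad z=\mathcal K(\sigma)^{-1}Fw.$$

Since $z\in\operatorname{span}(V)$,

$$w^{\mathsf T}\big(\widehat H(\mathrm i\omega)-H(\sigma)\big)v=z^{\mathsf T}\big(\mathcal K(\sigma)-\mathcal K(\mathrm i\omega)\big)x=(\sigma-\mathrm i\omega)\,z^{\mathsf T}\big((\sigma+\mathrm i\omega)M+D\big)x.$$

With $E_x=\omega^2m_x+\omega d_x$, and $E_z$ defined likewise, the modulus of this expression is at most $4\delta\sqrt{E_xE_z}$.

To bound $E_x$, note that $|k_x-\omega^2m_x+\mathrm i\omega d_x|=|x^{\mathsf H}Fv|\le a$. Hence $\omega d_x\le a$, and

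$$(k_x+\omega^2m_x)^2\le(k_x-\omega^2m_x)^2+\omega^2d_x^2/\zeta^2\le a^2/\zeta^2.$$

Thus $E_x\le2a/\zeta$. To bound $E_z$, we use $\arg\sigma=\pi/2-\delta$ to obtain

$$h\ge\operatorname{Re}\Big(\frac{\overline\sigma}{|\sigma|}z^{\mathsf H}\mathcal K(\sigma)z\Big)=(|\sigma|^2m_z+k_z)\sin\delta+|\sigma|d_z\ge e^{-2}E_z\sin\delta .$$

As $\sin\delta\ge5\delta/6$, this gives $E_z\le9h/\delta$. Maximizing over $v$ and $w$, we arrive at

$$a\le h+\sqrt{288\,\delta ah/\zeta}\le h+\frac a2+\frac{144\,\delta}\zeta h.$$

Together with (10), this proves the bound on $\widehat h$.

If $\mu\in\mathbb S$, Theorem 2 gives $h(\mu)\le16\kappa$. For $0\le\theta<\min\{1,\zeta L\}/(4640\kappa)$, we then have $\widehat h(\theta\mu)<1$, and so $\theta\mu\in\widehat{\mathbb S}$. The real and imaginary parts of the new vectors account for the $2\rho J$ columns. ∎

**Remark 3.** Fix an upper bound $\kappa_0\ge5$ for $\kappa$, let $\zeta\le1/\sqrt5$, and allow $r_1\ge2\rho\lceil\ln(2\sqrt{\kappa_0})\rceil$ additional columns. The best fraction that can be guaranteed for all such systems and all $V_0$ is then

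$$\min\{1,\ \zeta r_1/\rho\},$$

up to factors depending only on $\kappa_0$. Theorem 5 gives the lower bound. Theorem 4(b) with $m=\rho$ and $V_0=\mathcal K(1)^{-1}B$ gives the upper bound. For $\rho=1$, Theorem 4(a) shows that two-sided interpolatory projection does no better.

Distributed modulation leads to matrices $N_j$ of large rank, for which Theorem 5 gives no reduction. For Rayleigh damping, we can instead split $V_0$ into frequency bands, as in the usual proof of the Weyl–von Neumann theorem.

**Theorem 6 (Bilinear terms of arbitrary rank).** Let every $N_j$ be semidefinite, and let $D=\alpha M+\beta K$ with $\alpha,\beta\ge0$. For every $V_0$ and every integer $1\le L\le1/\zeta$, there is a one-sided projection with $\operatorname{span}(V)\supseteq\operatorname{span}(V_0)$ and $r\le Lr_0$ such that

$$\phi\ge c_\kappa\frac{\zeta L}{1+\zeta L\ln L},$$

where $c_\kappa>0$ depends only on an upper bound for $\kappa$.

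*Proof.* After rescaling time and changing coordinates, we have $M=I$ and $\omega_-=1$. Below, $c$ denotes constants depending only on an upper bound for $\kappa$. Put $d(\lambda)=\alpha+\beta\lambda$. Since $\zeta=\min_{\lambda\in[1,\kappa]}d(\lambda)/(2\sqrt\lambda)$, we have

$$2\zeta\le d(\lambda)\le2\kappa^{3/2}\zeta\le c/L\qquad\text{on }[1,\kappa].$$

Let $\lambda_l=1+l\kappa/L$ and $\mathcal I_l=[\lambda_l,\lambda_{l+1})$ for $0\le l<L$. Let $P_l$ be the spectral projector of $K$ for $\mathcal I_l$, and let $U_l$ be a real orthonormal basis of $\operatorname{span}(P_lV_0)$. We take $V=[U_0,\dots,U_{L-1}]$ and use $F,H,\widehat H,h$ as in the previous proof.

Put $s=1/L+\mathrm i\sqrt{\lambda_l}$. The number $s^2+d(\lambda)s+\lambda$ has imaginary part at least $2/L$ for all $\lambda\in[1,\kappa]$. If also $\lambda\in\mathcal I_l$, its modulus is at most $c/L$. Therefore $-\operatorname{Im}H(s)\succeq(L/c)F^{\mathsf T}P_lF$, which gives

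$$\|U_l^{\mathsf T}F\|^2\le\|P_lF\|^2\le ch/L.$$

The matrix $\widehat{\mathcal K}(\mathrm i\omega)$ is block diagonal. Its $l$-th block is normal, with eigenvalues $\lambda-\omega^2+\mathrm i\omega d(\lambda)$ for certain $\lambda\in\mathcal I_l\cap[1,\kappa]$. For $\omega\ge1/\sqrt2$, it follows that

$$\|\widehat H(\mathrm i\omega)\|\le\frac{ch}L\sum_{l=0}^{L-1}\frac1{\max\{\zeta,\operatorname{dist}(\omega^2,\mathcal I_l)\}}\le\frac{ch}L\Big(\frac3\zeta+2L(1+\ln L)\Big).$$

Smaller frequencies are covered by (10), which holds for every $V$. Since $\zeta L\le1$, we obtain $\widehat h(\mu)\le c\,(1/(\zeta L)+\ln L)\,h(\mu)$. Theorem 2 and the circle criterion finish the proof as before. ∎

**Remark 4.** Theorem 4(b) with $r_0=m$ shows that this bound is optimal up to a constant when $\zeta L\ln L\le1$. In particular, the factor $r_0$ in the order cannot be avoided in the worst case.

## 5 Examples

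We illustrate the results with the chain (7) for $\gamma=10^{-4}$, any $n\ge20\,000$ and $\sigma=1$. The original system is stable for $|\mu|\le1/2$. All numbers below come from the estimates proved above, and no simulations are involved.

### 5.1 Projected models

Since $\mathcal K(1)$ is positive definite, $G_1(1)\ge1/(4+2\gamma)$. By (9), an interpolatory projection of order $r<5\,000$ can be stable only for

$$|\mu|\le\frac{8\gamma r(4+2\gamma)}{1-2\gamma r}.$$

This bound is below $0.0033$ for $r=1$, below $0.033$ for $r=10$ and below $0.13$ for $r=40$. Stability at $\mu=1/2$ requires $r\ge152$, however the bases are chosen.

### 5.2 A model with modified damping

The interpolation conditions themselves do not force this loss. Let $x=\mathcal K(1)^{-1}e_1$ and $V=W=x/x_1$. Then $\widehat B=\widehat C=\widehat N_1=1$ and $\widehat{\mathcal K}(s)=m_0s^2+2\gamma m_0s+k_0$. From $I+e_1e_1^{\mathsf T}\preceq K\preceq5I$, we get $m_0\ge1$ and $m_0+1\le k_0\le5m_0$.

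Replace $\widehat{\mathcal K}$ by

$$\widehat{\mathcal K}(s)-\frac{m_0}2(s-1)^2=\frac{m_0}2s^2+(1+2\gamma)m_0s+k_0-\frac{m_0}2.$$

The value and derivative at $s=1$ are unchanged. Since $G_k=\mu^{k-1}G_1(s_1)\cdots G_1(s_k)$, both models match $G_k$ and $\nabla G_k$ at $(1,\dots,1,\mu)$ for all $k$ and $\mu$.

The new oscillator has stiffness at least $3/2$ and damping ratio at least $1/3$. By Lemma 1(b) and the circle criterion, it is stable for $|\mu|\le0.94$. It escapes Theorem 4 because it gives up the relation $D=2\gamma M$, which every projection preserves.

## 6 Conclusions

We have shown that structure-preserving interpolation can create parametric resonances that the original mechanical system does not have. For one-sided projection of (1), the worst-case retained fraction over all numbers of inputs is exactly $\chi(\zeta)$. For a single-input chain and a fixed interpolation point in the open right half-plane, no projection with invertible mass matrix retains more than $O(\zeta r)$. For semidefinite bilinear terms and bounded $\kappa$, interpolation points on a ray give the optimal order of recovery by one-sided projection.

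We have not optimized the constants in Theorems 2–6. It remains open how far the dependence on $\kappa$ can be reduced, whether the logarithm in Theorem 6 is necessary, and what holds for the recovery with indefinite or velocity-dependent bilinear terms. Section 5.2 also raises the question of when modified damping can restore stability without increasing the order.
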